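\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Dep}{D_{\mathsf{Tukey}}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{When do a few Tukey medians work?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu, Jiao and Steinhardt asked whether an affine-equivariant estimator can locate every halfspace-symmetric distribution with breakdown point $1/2$ and good finite sample error. We answer this question for estimators that may return a list of candidates. One candidate cannot beat the Tukey median, which breaks down at $1/3$ under additive corruptions and at $1/4$ under total variation ($\TV$) corruptions. Lists whose size and error do not depend on the dimension $d$ reach exactly $1/2$ and $1/3$, using $O(d)$ samples. Below these thresholds we find the exact quantile level that governs the maximum bias. Above them every bounded list has error $\Omega(\sqrt d)$, and under $\TV$ corruptions no list of fixed polynomial size reaches $1/2$.
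\end{abstract}

\tableofcontents

\section{Introduction}

The Tukey median~\citep{tukey1975} is affine-equivariant, and on halfspace-symmetric distributions it obeys a dimension-free error bound in every norm, with no assumption on moments or densities. Its weakness is its breakdown point. This is $1/3$ under additive corruptions~\citep{donoho1992}, and \citet{zhu2020} showed that it falls to $1/4$ under $\TV$ corruptions. The same paper reaches $1/2$ with a projection algorithm that gives up affine equivariance. It closes by asking for an estimator, efficient or not, that has equivariance, breakdown point $1/2$ and good finite sample error together.

A short argument based on the tetrahedron example of \citet{zhu2020} shows that no such estimator exists. That example, however, leaves only four possibilities for the plane carrying the true distribution. This suggests a finer question: how much ambiguity does equivariance force? We measure the ambiguity by letting the estimator output a list of $L$ points, one of which must be accurate. We prove three things.

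\paragraph{Breakdown point.}
Lists of bounded size have breakdown point exactly $1/2$ under additive corruptions and exactly $1/3$ under $\TV$ corruptions (Theorem~\ref{thm.breakdown}). At distance $\gamma$ below the threshold, $O(d/\gamma^2)$ samples yield $O(1/\gamma^2)$ points, one of which has depth $\Omega(\gamma)$ in the true distribution. That point is accurate in all norms at once. Each point of the list is an approximate Tukey median of a reweighted sample. Checking a dimension-free number of observations for corruption is enough to select a good one (Corollary~\ref{cor.audit}).

\paragraph{Maximum bias.}
Let $h$ be the decay function of the true distribution. At $\TV$ level $\epsilon$, \citet{zhu2020} bound the bias by $h^{-1}(1/2-2\epsilon)$ for the Tukey median and by $2h^{-1}(1/2-\epsilon)$ for the projection algorithm. We show that bounded equivariant lists approach $h^{-1}(\alpha(\epsilon))$, where
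\begin{align}\label{eq.alphaTV}
\alpha(\epsilon)=\begin{cases}(1-2\epsilon)^2/2, & \epsilon\le 1/6,\\ 4(1-3\epsilon)/9, & 1/6\le\epsilon<1/3.\end{cases}
\end{align}
No larger level is possible, even with a constant factor in front (Theorem~\ref{thm.bias}). In particular, the loss of $2\epsilon$ in place of $\epsilon$ is shared, to first order, by every equivariant method.

\paragraph{Beyond the breakdown point.}
Above the threshold, a bounded list is no more accurate than one clean observation. As the $\TV$ level approaches $1/2$, the list size needed for dimension-free error exceeds every fixed power of $d$ (Theorem~\ref{thm.poly}). Table~\ref{tab.summary} collects the thresholds.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
List size & Additive & $\TV$\\
\midrule
$1$ & $1/3$ & $1/4$\\
bounded, or $o(d)$ & $1/2$ & $1/3$\\
$o(d^k)$ & $\le 1-2^{-k}$ & $\le (2^k-1)/(2^{k+1}-1)$\\
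\bottomrule
\end{tabular}
\caption{Optimal breakdown points of affine-equivariant lists with dimension-free error on halfspace-symmetric distributions.}
\label{tab.summary}
\end{table}

Upper bounds on breakdown points from equivariance are studied by \citet{davies2005}. The projection median~\citep{zuo2003} is equivariant with breakdown point $1/2$, but only under nondegeneracy conditions. Without symmetry, \citet{chen2023} show that equivariant mean estimation breaks down at level $1/(d+1)$.

List-decodable estimation originates in \citet{balcan2008} and \citet{charikar2017}, and the latter also consider the use of a few verified points. Dimension-free lists are known in a fixed norm under resilience~\citep{steinhardt2018} and for spherical Gaussians~\citep{diakonikolas2018,chen2025}. Affine-invariant guarantees are known under anti-concentration and hypercontractivity~\citep{ivkov2022}. None of these conditions follows from symmetry. The usual way to bound a list is to show that two of many large subsets must overlap, as in \citet{johnson1962}. Here that argument gives the additive threshold, but under $\TV$ corruptions it stops at $1-1/\sqrt2$, and it misses the optimal bias in both models. Our lower bounds borrow two devices: faces of the hypercube, used for regression by \citet{karmalkar2019}, and deletion of vertices from a simplex, as in \citet{chen2023}.

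\section{Preliminaries}

\subsection{Tukey depth and halfspace-symmetric distributions}

For a finite measure $q$ on $\bR^d$, the depth $\Dep(z,q)$ is the infimum of $q(F)$ over closed halfspaces $F$ containing $z$. Following \citet{zhu2020}, we call $p^*$ halfspace-symmetric with center $\mu^*$ if every projection of $X-\mu^*$ is symmetric about zero. By the Cram\'er--Wold theorem, this says that $X$ and $2\mu^*-X$ have the same law. Given a norm, the decay function of $p^*$ and its inverse are
\begin{align*}
h(t)=\sup_{\|v\|_*\le1}p^*\big(v^\top(X-\mu^*)>t\big),\qquad h^{-1}(y)=\inf\{t\ge0\mid h(t)<y\}.
\end{align*}
The function $h^{-1}$ is finite and left-continuous for $y>0$. The following extends Lemma~1 of \citet{zhu2020} from points to sets.

\begin{lemma}\label{lem.depth}
Let $P$ be a nonempty compact convex set. If every closed halfspace containing $P$ has $p^*$-mass at least $y>0$, then $\min_{z\in P}\|z-\mu^*\|\le h^{-1}(y)$.
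\end{lemma}
\begin{proof}
Let $r$ be the minimum, and suppose that $h(t)<y$ for some $t<r$. By separation there is $v$ with $\|v\|_*=1$ and $v^\top(z-\mu^*)\ge r$ on $P$. This halfspace has mass at most $h(t)<y$, a contradiction.
\end{proof}

\subsection{Corruption models}

An additive corruption of level $\epsilon$ is a distribution $p\ge(1-\epsilon)p^*$. A $\TV$ corruption of level $\epsilon$ is a distribution $p$ with $\TV(p,p^*)\le\epsilon$. To treat the two together, set
\begin{align*}
m=\begin{cases}1-\epsilon & \text{(additive)},\\ 1 & (\TV),\end{cases}
\qquad
\beta=2(1-\epsilon)-m=\begin{cases}1-\epsilon & \text{(additive)},\\ 1-2\epsilon & (\TV).\end{cases}
\end{align*}
For $a:\bR^d\to[0,1]$, write $ap$ for the measure with density $a$ with respect to $p$. In both models there is such an $a$ with
\begin{align}\label{eq.inlier}
\bE_p[a]=1-\epsilon,\qquad ap\le m\,p^*.
\end{align}
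We have $\beta>\epsilon$ exactly when $\epsilon<1/2$ (additive) or $\epsilon<1/3$ ($\TV$). In that range define
\begin{align*}
\Delta_0=\frac{\beta(\beta-\epsilon)}{2(\beta+\epsilon)},\qquad
\Delta=\begin{cases}\beta^2/(2\beta+4\epsilon), & \beta\ge4\epsilon,\\ 4(\beta-\epsilon)/9, & \beta\le4\epsilon,\end{cases}
\qquad \alpha_0(\epsilon)=\frac{\Delta_0}{m},\qquad \alpha(\epsilon)=\frac{\Delta}{m}.
\end{align*}
These are continuous in $\epsilon$, and $0<\Delta_0\le\Delta$. Under $\TV$ corruptions $\alpha$ is given by~\eqref{eq.alphaTV}. Under additive corruptions $\alpha_0=1/2-\epsilon$, while $\alpha=\frac{1-\epsilon}{2(1+\epsilon)}$ for $\epsilon\le1/5$ and $\alpha=\frac{4(1-2\epsilon)}{9(1-\epsilon)}$ for $\epsilon\ge1/5$.

\subsection{Maximum bias and breakdown point for lists}

A list estimator of size $L$ is a possibly randomized map $T:(\bR^d)^n\to(\bR^d)^L$. It is affine-equivariant if applying an invertible affine map to every observation applies the same map to every output point. It may use the order of the observations.

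A \emph{profile} is a non-increasing function $h:\bR_{\ge0}\to[0,1/2]$ that tends to zero. Let $\GG_d(h)$ be the set of halfspace-symmetric distributions on $\bR^d$ whose Euclidean decay function is at most $h$. We say that $T$ has \emph{error} $r$ on a class of distributions if the following holds for every $p^*$ in the class and every level-$\epsilon$ corruption $p$: given $n$ samples from $p$, with probability at least $0.9$ the list contains a point within Euclidean distance $r$ of $\mu^*$.

The optimal maximum bias $b_L(h,\epsilon)$ is the infimum of all $r$ such that, for every $d$, some affine-equivariant list estimator of size $L$ has error $r$ on $\GG_d(h)$. Any sample size is allowed. We put $b_\infty=\inf_Lb_L$ and, for $1\le L\le\infty$,
\begin{align*}
\epsilon^*_L=\sup\{\epsilon\mid b_L(h,\epsilon)<\infty\text{ for every profile }h\}.
\end{align*}
Thus we read ``good error'' as an error controlled by $h$ and $\epsilon$ alone. Both estimators of \citet{zhu2020} have error bounds of this kind.

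\section{Breakdown point and maximum bias of lists}

We state the main results and prove their impossibility parts. The matching estimators are built in Sections~\ref{sec.population} and~\ref{sec.finite}.

\begin{theorem}\label{thm.breakdown}
Under additive corruptions, $\epsilon_1^*=1/3$ and $\epsilon_\infty^*=1/2$. Under $\TV$ corruptions, $\epsilon_1^*=1/4$ and $\epsilon^*_\infty=1/3$.
\end{theorem}

\begin{theorem}\label{thm.bias}
In either model, suppose that $0<\epsilon<\beta$. Then every profile $h$ satisfies
\begin{align*}
b_\infty(h,\epsilon)\le h^{-1}(\alpha(\epsilon)).
\end{align*}
Conversely, for every $\alpha'>\alpha(\epsilon)$ and $M<\infty$, some profile $h$ satisfies $b_\infty(h,\epsilon)>M\,h^{-1}(\alpha')$.
\end{theorem}

\begin{theorem}\label{thm.poly}
For an integer $k\ge1$, let $\epsilon_k=1-2^{-k}$ in the additive model and $\epsilon_k=(2^k-1)/(2^{k+1}-1)$ in the $\TV$ model. For every $\epsilon>\epsilon_k$ there is $c=c(k,\epsilon)>0$ with the following property. If an affine-equivariant list estimator has error $r\ge1$ on the halfspace-symmetric distributions on $\bR^d$ with covariance at most the identity, then, whatever the sample size,
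\begin{align*}
L\ge c\,(d/r^2)^k.
\end{align*}
\end{theorem}

For $k=1$, Theorem~\ref{thm.poly} says that a bounded list has error $\Omega(\sqrt d)$. This order is attained by returning the first few observations.

\begin{proof}[Proof of Theorem~\ref{thm.breakdown}]
A symmetric distribution with covariance at most the identity lies in $\GG_d(h)$ for $h(t)=\min(1/2,t^{-2})$. So the values of $\epsilon^*_\infty$ follow from Theorem~\ref{thm.bias} and the case $k=1$ of Theorem~\ref{thm.poly}.

For $L=1$, the empirical Tukey median has $p^*$-depth at least $1/2-\epsilon/(1-\epsilon)-o(1)$ in the additive model and $1/2-2\epsilon-o(1)$ in the $\TV$ model as $n\to\infty$ \citep[Sections 3 and 4]{zhu2020}. With Lemma~\ref{lem.depth}, this gives the lower bounds on $\epsilon_1^*$.

For the upper bounds, let $p$ be uniform on the vertices of a tetrahedron in $\bR^3$. Complete the face opposite vertex $i$ to a parallelogram, and let $p_i^*$ be uniform on its four corners. Then $p_i^*$ is symmetric and $\TV(p,p_i^*)=1/4$. Fix a profile $h$ with all four $p_i^*$ in $\GG_3(h)$. On samples from $p$, there is an $i$ for which the $i$th barycentric coordinate of the output is at least $1/4$ with probability at least $1/4$. Apply an affine map that fixes face $i$ pointwise and moves vertex $i$ to distance $K$ from its plane. The image of $p$ is still a corruption of $p_i^*$, and the error is now at least $K/4$ with probability at least $1/4$. Let $K\to\infty$. For the additive model, repeat the argument with a triangle in $\bR^2$, taking $p_i^*$ uniform on two vertices.
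\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.poly} and of the converse in Theorem~\ref{thm.bias}]
We build one distribution $p$ that is a corruption of many symmetric distributions, and show that any fixed point is accurate for few of them.

\emph{The observed distribution.}
Let $N=\lfloor d/2\rfloor$. We may assume $N\ge k$, since smaller $d$ are covered by decreasing $c$. Write points as $z=(x,y)\in\bR^N\times\bR^N$. If $d$ is odd, append to $x$ a coordinate that is zero under all distributions below. For a law $F$ on $\bR$ with mean $\bar F$, let $\Pi_F$ be the law of
\begin{align*}
(x,y)=\big((\xi_1-\bar F,\dots,\xi_N-\bar F),\ \bar F e_g\big),
\end{align*}
where the $\xi_i$ are i.i.d.\ from $F$ and $g$ is independent and uniform on $[N]$. We use four laws. The geometric law $G$ puts mass $(1-\theta)\theta^j$ on $2j-1$ for $j\ge0$, and $G^-$ is its reflection about $0$. The law $R$ is uniform on $\{\pm1\}$, and $U$ is the point mass at $1$. Set
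\begin{align*}
p=u\,\Pi_G+\theta u\,\Pi_{G^-}+v\,\Pi_R+w\,\Pi_U.
\end{align*}
The weights depend on a level $\epsilon_0<\epsilon$, and in this proof $m$, $\beta$ and $\Delta$ are evaluated at $\epsilon_0$. Take $w=0$ in the additive model and $w=\epsilon_0$ in the $\TV$ model.
\begin{itemize}
\item For Theorem~\ref{thm.poly}, take $\epsilon_0=\epsilon_k$, $u=0$, $v=1-w$ and $\theta=1/2$.
\item For Theorem~\ref{thm.bias}, take $k=1$ and $\epsilon_0\in(0,\epsilon)$ with $\alpha(\epsilon_0)<\alpha'$. Let
\begin{align*}
(\theta,u,v)=\begin{cases}
\big(\frac{\beta}{\beta+2\epsilon_0},\ \frac\beta2+\epsilon_0,\ 0\big), & \beta\ge4\epsilon_0,\\[2pt]
\big(\frac23,\ \beta-\epsilon_0,\ \frac23(4\epsilon_0-\beta)\big), & \beta<4\epsilon_0.
\end{cases}
\end{align*}
In both branches $\theta^2u=\Delta$.
\end{itemize}
In every case, substitution gives $(1+\theta)u+v+w=1$ and $2\theta u+2^{-k}v+w=1-\epsilon_0$.

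\emph{The true distributions.}
For $I\subseteq[N]$ of size $k$, let $\mu_I=(\sum_{i\in I}e_i,0)$. Let $\Pi_F^I$ be $\Pi_F$ conditioned on $\xi_i\ge1$ for all $i\in I$. The measure
\begin{align*}
q_I=\theta u\,\Pi_G^I+\theta u\,\Pi_{G^-}+2^{-k}v\,\Pi_R^I+w\,\Pi_U
\end{align*}
is at most $p$ and has mass $1-\epsilon_0$; recall that $k=1$ whenever $u>0$. Reflection about $\mu_I$ preserves $\Pi_R^I$. When $k=1$ it also exchanges $\Pi_G^I$ and $\Pi_{G^-}$, because $\xi\sim G$ conditioned on $\xi\ge1$ has the law of $\xi+2$. Let $\Pi_U'$ be the reflection of $\Pi_U$. Then
\begin{align*}
p_I^*=(q_I+w\,\Pi_U')/m
\end{align*}
is a distribution symmetric about $\mu_I$, and $p$ is a level-$\epsilon_0$ corruption of it.

Let $\eta=\frac12\min(\epsilon-\epsilon_0,\frac12)$. For $S\subseteq[N]$ with $|S|\le2\eta N$, let $p^*_{I,S}$ be $p_I^*$ conditioned on $g\notin S$. The reflection does not change $g$, so $p^*_{I,S}$ is symmetric about $\mu_I$. Since $p_I^*\ge(1-2\eta)p^*_{I,S}$, the distribution $p$ is a level-$\epsilon$ corruption of $p^*_{I,S}$.

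\emph{The norms.}
Define
\begin{gather*}
|z|_0^2=\|x\|_2^2+N\|y\|_2^2,\qquad W(y)=\sum_{j\in[N]}\big(1-\eta^{-1}\one\{j\in S\}\big)y_j,\qquad f_i(z)=x_i+W(y),\\
\|z\|_{I,S}^2=|z|_0^2+K^2\sum_{i\in I}f_i(z)^2,
\end{gather*}
where $K\ge2\sqrt k$ is chosen later. The norm $\|\cdot\|_{I,S}$ is Euclidean after a linear change of variables. The guarantee of an equivariant estimator therefore applies in this norm, with the decay function and the covariance computed in it too.

For $i\in I$ we have $f_i(\mu_I)=1$. Under $p^*_{I,S}$ we have $f_i=\xi_i$ on the components of $q_I$ and $f_i=1$ on the component $\Pi_U'$. So $f_i=1$ almost surely if $u=0$. In general, each of the events $f_i>1$ and $f_i<1$ has probability $\theta^2u/m$.

A linear functional of dual norm at most one can be written as $f_0+K\sum_{i\in I}\lambda_if_i$, where $|\lambda_i|\le1$ and $f_0$ has norm at most one with respect to $|\cdot|_0$. Under $p^*_{I,S}$, the variances of $f_0$ and of the $f_i$ are at most a constant $\sigma^2$ that depends only on $k$ and $\theta$. Indeed, within each component the coordinates $x_j$ with $j\notin I$ are independent and centered, every $x_j$ has bounded second moment, and $y$ is a bounded multiple of a basis vector chosen uniformly from at least $N/2$.

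\emph{A fixed point is rarely accurate.}
Choose $I$ uniformly, and put each index in $S$ independently with probability $\eta$. Fix $z=(x,y)$. If $\|z-\mu_I\|_{I,S}\le K/2$, then $|z|_0\le K$ and $f_i(z)\ge1/2$ for all $i\in I$. Hence either $W(y)\ge1/4$, or $x_i\ge1/4$ for all $i\in I$. When $|z|_0\le K$, Hoeffding's inequality bounds the probability of the first event by $\exp(-\eta^2N/(8K^2))$. At most $16K^2$ coordinates of $x$ reach $1/4$, so the second has probability at most $(16K^2/N)^k$. The sum is at most $C(K^2/N)^k$, with $C=C(k,\eta)$.

A list computed from samples of $p$ is independent of $(I,S)$, and $|S|\le2\eta N$ with probability at least $1/2$. So if the list has error $K/2$ for every $p^*_{I,S}$ in the corresponding norm, then
\begin{align}\label{eq.count}
0.45\le L\,C\,(K^2/N)^k.
\end{align}

\emph{Conclusion.}
For Theorem~\ref{thm.poly} we have $u=0$, so the covariance is at most $\sigma^2$ times the identity. After rescaling, error $r$ on the stated class gives error $\sigma r$ here. Apply~\eqref{eq.count} with $K=2\max(\sigma r,\sqrt k)$.

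For Theorem~\ref{thm.bias}, Chebyshev's inequality bounds the decay function of $p^*_{I,S}$ by
\begin{align*}
h(t)=\min\Big\{\frac12,\ \alpha(\epsilon_0)+\frac{\sigma^2}{t^2},\ \frac{\sigma^2(1+K)^2}{t^2}\Big\}.
\end{align*}
This profile does not depend on $d$. Letting $d\to\infty$ in~\eqref{eq.count} gives $b_L(h,\epsilon)\ge K/2$ for every finite $L$. On the other hand, $h^{-1}(\alpha')\le\sigma/\sqrt{\alpha'-\alpha(\epsilon_0)}$ for every $K$. It remains to take $K$ large.
\end{proof}

\section{Population analysis of Tukey lists}\label{sec.population}

From now on $0<\epsilon<\beta$. In this section $p$ is an arbitrary distribution, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ are the inner product and norm of $L^2(p)$. We first describe the ways in which $p$ could have arisen from a symmetric distribution. We then find a short list that serves all of them.

\subsection{Explanations}

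Let $\HH$ consist of the open halfspaces together with $\emptyset$ and $\bR^d$. Let $\TT$ be the set of finite convex combinations of their indicators, and let $\TT_c=\{t\in\TT\mid t(c)=0\}$. A convex set that misses $c$ cannot contain both $x$ and $2c-x$, so
\begin{align}\label{eq.reflect}
t(x)+t(2c-x)\le1\qquad\text{for all }t\in\TT_c.
\end{align}
Tukey depth uses~\eqref{eq.reflect} only through the mean of $t$. We also use nonlinear functions of $t$. For $1/2\le s\le1$, the ramp
\begin{align*}
\rho_s(t)=(t-1+s)_+-(t-s)_+
\end{align*}
is non-negative and non-decreasing, and $\rho_s(t)+\rho_s(1-t)=2s-1$. We also set
\begin{align*}
\kappa=\max\Big\{\frac12,\frac{\beta}{\beta+4\epsilon}\Big\},\qquad A=\frac{(1+\kappa)^2}{4\kappa},\qquad
\psi(t)=\max\Big\{0,\ 1-\kappa\frac{1-t}{t},\ 1-A(1-t)\Big\},
\end{align*}
with $\psi(0)=0$. Direct calculation gives
\begin{align}\label{eq.A}
1\le A\le9/8,\qquad \beta/2-\kappa\epsilon=A\Delta.
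\end{align}

\begin{lemma}\label{lem.psi}
The function $\psi:[0,1]\to[0,1]$ is non-decreasing and $5$-Lipschitz, and $\psi(t)+\psi(1-t)\le1$. For $0\le t\le a\le1$,
\begin{align}\label{eq.psi}
a\,\psi(t)\ge a-\kappa(1-a)-A(a-t).
\end{align}
\end{lemma}
\begin{proof}
Each term in the maximum is non-decreasing and at most $1$. The second is positive only for $t>\kappa/(1+\kappa)$, where its slope is at most $4A<5$. The third has slope $A$.

To bound $\psi(t)+\psi(1-t)$, pick one term from each maximum. If either is zero, the sum is at most $1$. Two second terms sum to at most $2-2\kappa\le1$. Two third terms sum to $2-A\le1$. Up to exchanging $t$ and $1-t$, a mixed pair sums to
\begin{align*}
2+\kappa-(\kappa/t+At)\le2+\kappa-2\sqrt{A\kappa}=1.
\end{align*}
Both sides of~\eqref{eq.psi} are affine in $a$. The second term of $\psi$ gives the inequality at $a=t$, and the third gives it at $a=1$.
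\end{proof}

For $\tau\ge0$, a \emph{$\tau$-explanation} of $p$ is a pair $(a,c)$, with $a:\bR^d\to[0,1]$ and $c\in\bR^d$, such that $\bE_p[a]=1-\epsilon$ and
\begin{align}\label{eq.explain}
\langle a,\rho_s(t)\rangle\le m\Big(s-\frac12\Big)+\tau,\qquad \langle a,\psi(t)\rangle\le\frac m2+\tau
\end{align}
for all $t\in\TT_c$ and $s\in[1/2,1]$. If $p^*$ is symmetric about $\mu^*$, then~\eqref{eq.reflect} gives
\begin{align}\label{eq.truth}
\bE_{p^*}[\rho_s(t)]\le s-\frac12,\qquad \bE_{p^*}[\psi(t)]\le\frac12\qquad\text{for all }t\in\TT_{\mu^*}.
\end{align}
So if $p$ is a corruption of $p^*$ and $a$ is as in~\eqref{eq.inlier}, then $(a,\mu^*)$ is a $0$-explanation. Any lower bound on the $ap$-mass of a halfspace passes to $p^*$ after division by $m$.

We use two standard tools. The first is the minimax theorem for the inner product on two convex subsets of $L^2(p)$, one of them weakly compact~\citep{sion1958}. The second is Maurey's sampling argument~\citep{pisier1981}: a convex combination of $[0,1]$-valued functions is within $1/(2\sqrt L)$ in $L^2(p)$ of an average of $L$ of them, with repetition allowed. To see this, sample the $L$ functions independently and note that the pointwise variance of their average is at most $1/(4L)$.

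\subsection{A short list with a deep point}

\begin{theorem}\label{thm.short}
For every $p$, $\tau$ and $L$ there are points $c_1,\dots,c_L$ such that every $\tau$-explanation $(a,c)$ of $p$ satisfies
\begin{align*}
\max_{j\le L}\Dep(c_j,ap)\ge\Delta_0-\tau-\frac1{2\sqrt L}.
\end{align*}
\end{theorem}

\begin{proof}
We first show that deleting a little more mass restores the balance that the adversary destroyed.

\begin{lemma}\label{lem.core}
Every $\tau$-explanation $(a,c)$ has a \emph{core}: a function $b$ with $0\le b\le a$, $\bE_p[b]=\beta$ and $\Dep(c,bp)\ge\beta/2-\tau$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem.core}]
It suffices to have $\langle b,t\rangle\le\beta/2+\tau$ for all $t\in\TT_c$. The functions $b$ with $0\le b\le a$ and mean $\beta$ form a weakly compact convex set. By the minimax theorem we may therefore choose $b$ after seeing $t$.

Keep the mass $\beta$ of $ap$ on which $t$ is smallest. That is, choose $s\in[0,1]$ and $b$ with $b=a$ on $\{t<s\}$ and $b=0$ on $\{t>s\}$. If $s\le1/2$ we are done. Otherwise, $\rho_s(t)\ge t-1+s$ wherever $b>0$, and $\rho_s(t)=2s-1$ wherever $b<a$. Then~\eqref{eq.explain} gives
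\begin{align*}
\langle b,t\rangle-\beta(1-s)+(1-\epsilon-\beta)(2s-1)\le m(s-1/2)+\tau.
\end{align*}
Since $m=2(1-\epsilon)-\beta$, this simplifies to $\langle b,t\rangle\le\beta/2+\tau$.
\end{proof}

We may assume that an explanation exists. To each explanation attach a core $b$ and the outlier weight $e=1-a$. Let $(\bar b,\bar e)$ be any finite convex combination of these pairs. Then $\bar b+\bar e\le1$ pointwise. For $\lambda\in[0,1]$, the Cauchy--Schwarz inequality gives
\begin{align*}
\bar b\,\bar e\le(\bar e+\bar b)\big(\lambda^2\bar b+(1-\lambda)^2\bar e\big)\le\lambda^2\bar b+(1-\lambda)^2\bar e.
\end{align*}
Taking expectations with $\lambda=\epsilon/(\beta+\epsilon)$, we get $\langle\bar b,\bar e\rangle\le\beta\epsilon/(\beta+\epsilon)$.

So every mixture of outlier weights has overlap at most $\beta\epsilon/(\beta+\epsilon)$ with some mixture of cores. Apply the minimax theorem to the convex hull of the cores and the closed convex hull of the outlier weights. It gives one mixture $\bar b$ with $\langle\bar b,e\rangle\le\beta\epsilon/(\beta+\epsilon)+1/(4\sqrt L)$ for every $e$.

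By Maurey's argument there are cores $b_1,\dots,b_L$ whose average $\hat b$ is within $1/(2\sqrt L)$ of $\bar b$. Since $\hat b-\bar b$ has mean zero, $\langle\hat b-\bar b,e\rangle=\langle\hat b-\bar b,e-1/2\rangle\le1/(4\sqrt L)$. Hence every explanation satisfies
\begin{align}\label{eq.overlap}
\min_j\langle b_j,1-a\rangle\le\frac{\beta\epsilon}{\beta+\epsilon}+\frac1{2\sqrt L}.
\end{align}
Let $c_j$ be the center belonging to $b_j$. Every $[0,1]$-valued function $a$ satisfies $a\ge b_j-b_j(1-a)$, so
\begin{align}\label{eq.linear}
\Dep(c_j,ap)\ge\beta/2-\tau-\langle b_j,1-a\rangle.
\end{align}
The theorem follows because $\beta/2-\beta\epsilon/(\beta+\epsilon)=\Delta_0$.
\end{proof}

\subsection{Reaching the optimal level}

Theorem~\ref{thm.short} reaches the optimal breakdown point. To raise the level from $\Delta_0$ to $\Delta$, we allow convex combinations of centers. If all of these are far from $\mu^*$, then one halfspace of small mass contains all the centers at once. The next theorem rules this out.

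\begin{theorem}\label{thm.hull}
For every $p$, $\tau$ and $\eta\in(0,1]$ there is a set $\CC$ of at most $25\eta^{-4}$ points with the following property. For a $\tau$-explanation $(a,c)$, let
\begin{align*}
\CC_a=\{z\in\CC\mid\Dep(z,ap)\ge\eta\}.
\end{align*}
Then every closed halfspace containing $\CC_a$ has $ap$-mass at least $\Delta-\tau-6\eta$. If this number is positive, $\CC_a$ is nonempty.
\end{theorem}

\begin{proof}
Say that a finite set $\CC$ \emph{covers} $(a,c)$ if
\begin{align}\label{eq.cover}
ap(H^{\mathsf c})+5\max_{z\in\CC\cap H}\Dep(z,ap)\ge\Delta-\tau-\eta\qquad\text{for all }H\in\HH,
\end{align}
where an empty maximum is zero. If $H$ misses $\CC_a$, the maximum is less than $\eta$. So covering implies both conclusions, the second by taking $H=\bR^d$. Enlarging $\CC$ preserves~\eqref{eq.cover}.

Start with $\CC=\emptyset$, and repeat the following round while some explanation is uncovered. Let $\mathcal K\subseteq L^2(p)$ be the closed convex hull of the weights $a$ of the uncovered explanations, and let $a^\circ$ be its point of least norm. By Maurey's argument, there are $J=\lceil4/\eta^2\rceil$ uncovered explanations $(a_j',c_j)$ whose average weight $\hat a$ satisfies $\|\hat a-a^\circ\|_p\le\eta/2$. Add $c_1,\dots,c_J$ to $\CC$.

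We claim that after the round, every finite convex combination $\bar a=\sum_i\lambda_ia_i$ of uncovered weights satisfies
\begin{align}\label{eq.progress}
\|\bar a-a^\circ\|_p\ge\eta/2.
\end{align}
Since $\bar a\in\mathcal K$, the claim gives $\|\bar a\|_p^2\ge\|a^\circ\|_p^2+\eta^2/4$. The least squared norm lies in $[0,1]$ and grows by $\eta^2/4$ in each round. So there are at most $1+4/\eta^2$ rounds, and $|\CC|\le25\eta^{-4}$ at the end.

Suppose that~\eqref{eq.progress} fails, so that $\|\bar a-\hat a\|_p\le\eta$. For each $i$, take $H_i$ violating~\eqref{eq.cover} for $a_i$. Let $\ell_i=a_ip(H_i^{\mathsf c})$, and choose $\ell_i'$ slightly larger than the maximum in~\eqref{eq.cover}. We can do this so that $\ell=\sum_i\lambda_i\ell_i$ and $\ell'=\sum_i\lambda_i\ell_i'$ satisfy
\begin{align}\label{eq.small}
\ell+5\ell'<\Delta-\tau-\eta.
\end{align}
For each $i$ and $j$ there is $H_{ij}\in\HH$ that misses $c_j$ and has $a_ip(H_i\setminus H_{ij})\le\ell_i'$. If $c_j\notin H_i$, take $H_{ij}=H_i$. Otherwise $\Dep(c_j,a_ip)<\ell_i'$, and we take the complement of a closed halfspace that witnesses this. Put
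\begin{align*}
g=\sum_i\lambda_ia_i\one_{H_i},\qquad t_j=\sum_i\lambda_i\one_{H_{ij}}\in\TT_{c_j}.
\end{align*}
Then $\bE_p[(g-t_j)_+]\le\ell'$. As $\psi$ is non-decreasing and $5$-Lipschitz,~\eqref{eq.explain} gives
\begin{align*}
\langle a_j',\psi(g)\rangle\le\langle a_j',\psi(t_j)\rangle+5\ell'\le m/2+\tau+5\ell'.
\end{align*}
The function $g$ does not depend on $j$. We may therefore average over $j$ and replace $\hat a$ by $\bar a$:
\begin{align*}
\langle\bar a,\psi(g)\rangle\le m/2+\tau+5\ell'+\eta.
\end{align*}
On the other hand, $0\le g\le\bar a\le1$ and $\bE_p[\bar a-g]=\ell$. So~\eqref{eq.psi} gives
\begin{align*}
\langle\bar a,\psi(g)\rangle\ge1-\epsilon-\kappa\epsilon-A\ell.
\end{align*}
Since $1-\epsilon-m/2=\beta/2$, these two bounds and~\eqref{eq.A} yield $A\ell+5\ell'\ge A\Delta-\tau-\eta$. Dividing by $A\ge1$ contradicts~\eqref{eq.small}.
\end{proof}

\section{Finite sample analysis of Tukey lists}\label{sec.finite}

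We allow adaptive corruptions. The number of corrupted observations is stochastically dominated by the binomial law $\mathsf B(n,\epsilon)$. In the $\TV$ model, the adversary sees $n$ samples from $p^*$ and replaces that many of them. In the additive model, the number is drawn first, the clean observations are then sampled from $p^*$, and the adversary adds the others after seeing them. Sampling from a fixed corruption $p$ is a special case of each model.

\begin{theorem}\label{thm.finite}
Let $0<\epsilon<\beta$, $0<\eta<\alpha_0(\epsilon)$, $0<\delta<1/2$ and $\zeta>0$. Suppose that $n\ge C(d+\log(1/\delta))/\eta^2$, where $C$ is a universal constant. There are two affine-equivariant list estimators such that, for every halfspace-symmetric $p^*$, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] The first list has size $\lceil4/\eta^2\rceil$ and contains a point $z$ with $\Dep(z,p^*)\ge\alpha_0(\epsilon)-\eta$. In every norm, this point satisfies $\|z-\mu^*\|\le h^{-1}(\alpha_0(\epsilon)-\eta)$.
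\item[(b)] The size of the second list depends only on $\eta$ and $\zeta$. For every norm, it contains a point $z$ with
\begin{align*}
\|z-\mu^*\|\le h^{-1}(\alpha(\epsilon)-\eta)+\zeta\,h^{-1}(\eta/28).
\end{align*}
\end{enumerate}
Here $h$ is the decay function of $p^*$ in the given norm. Neither estimator depends on $h$ or on the norm.
\end{theorem}

\begin{proof}
Let $\tau=\eta/28$. Write $\hat p$ for the observed empirical distribution and $\hat p^*$ for that of the clean sample. By Hoeffding's inequality, with probability at least $1-\delta/2$ the corrupted fraction is at most $\epsilon+\tau/2$. The clean sample then has size at least $n/4$.

The class $\HH$ has VC dimension $d+1$, so its Rademacher complexity is $O(\sqrt{d/n})$~\citep{devroye2001}. Its convex hull $\TT$ has the same complexity, and subtracting arbitrary constants in $[0,1]$ adds $O(1/\sqrt n)$. By the contraction inequality~\citep[Theorem 4.12]{ledoux1991}, composing with a fixed Lipschitz function that vanishes at zero multiplies the complexity by at most twice the Lipschitz constant. Apply this to $\psi$ and to $x\mapsto x_+$. Symmetrization and the bounded differences inequality then give, with probability at least $1-\delta/2$,
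\begin{align}\label{eq.uniform}
\big|\bE_{\hat p^*}[\varphi(t)]-\bE_{p^*}[\varphi(t)]\big|\le\tau/2
\qquad\text{for all }t\in\TT,\ \varphi\in\{\psi\}\cup\{\rho_s\mid 1/2\le s\le1\}.
\end{align}
Since $\rho_1$ is the identity on $[0,1]$, this also controls the mass of every halfspace.

Let $a_0\hat p$ be the part of $\hat p$ formed by the uncorrupted observations. Its mass is at least $1-\epsilon-\tau/2$. Scale $a_0$ down, or increase it, to a $[0,1]$-valued function $a$ of mean $1-\epsilon$. In both models $a\hat p\le m\hat p^*+\nu$ for a measure $\nu$ of mass at most $\tau/2$. By~\eqref{eq.truth} and~\eqref{eq.uniform}, the pair $(a,\mu^*)$ is a $\tau$-explanation of $\hat p$. Moreover, every closed halfspace $F$ satisfies
\begin{align}\label{eq.transfer}
p^*(F)\ge\big(a\hat p(F)-\tau\big)/m.
\end{align}

For (a), apply Theorem~\ref{thm.short} to $\hat p$ with $L=\lceil4/\eta^2\rceil$. Since $m\ge1/2$, inequality~\eqref{eq.transfer} gives a point of $p^*$-depth at least $\alpha_0-4\tau-1/\sqrt L\ge\alpha_0-\eta$. Lemma~\ref{lem.depth} gives the error bound.

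For (b), apply Theorem~\ref{thm.hull} to $\hat p$ with parameter $2\tau$ in place of $\eta$. Output all convex combinations of $\CC$ whose weights are multiples of $1/\lceil|\CC|/\zeta\rceil$. The set $\CC_a$ is nonempty, because $\Delta>\eta/2>13\tau$. By~\eqref{eq.transfer}, each of its points has $p^*$-depth at least $\tau$, and so lies within $h^{-1}(\tau)$ of $\mu^*$. Also, every closed halfspace containing $\CC_a$ has $p^*$-mass at least $(\Delta-14\tau)/m\ge\alpha-\eta$. By Lemma~\ref{lem.depth}, some convex combination of $\CC_a$ is within $h^{-1}(\alpha-\eta)$ of $\mu^*$. Round its weights to the grid, keeping their sum equal to one and their support inside $\CC_a$. This changes the weights by at most $\zeta$ in $\ell_1$, and so moves the point by at most $\zeta h^{-1}(\tau)$.

It remains to make the choices equivariant. Scan the sample in order, and keep each observation that lies outside the affine hull of the earlier ones. Map the kept observations to $0,e_1,e_2,\dots$ by an invertible affine map. The resulting sample depends only on the affine orbit of the original one. Choose the lists for this normalized sample and map them back. Explanations and depth are affine-invariant notions, so the guarantees are unchanged. By Lemma~\ref{lem.core}, the center of any explanation has positive depth in $\hat p$. All output points therefore lie in the convex hull of the sample, where the inverse map is unique. If $\hat p$ has no explanation, output the first observation. Finally, for fixed $n$ and $d$ the required properties of the lists are semialgebraic, so the choices can be made measurably.
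\end{proof}

In part (b), let $\zeta\to0$ and then $\eta\to0$. Left-continuity of $h^{-1}$ gives $b_\infty(h,\epsilon)\le h^{-1}(\alpha(\epsilon))$, which completes the proofs of Theorems~\ref{thm.breakdown} and~\ref{thm.bias}. Part (a) also gives $\epsilon_L^*\ge\epsilon_\infty^*-O(L^{-1/2})$. If $\epsilon$ is unknown, one can take the union of the lists over a grid of levels.

The first list can be reduced to a single point with little extra information. To \emph{audit} an observation is to learn whether it was corrupted.

\begin{corollary}\label{cor.audit}
In the setting of Theorem~\ref{thm.finite}, an affine-equivariant estimator that audits $O(\eta^{-2}\log(1/(\eta\delta)))$ observations can output one point of $p^*$-depth at least $\Delta_0-\eta$, with probability at least $1-2\delta$.
\end{corollary}
\begin{proof}
Let $b_1,\dots,b_L$ be the cores behind the first list. Audit observations chosen uniformly at random. By Hoeffding's inequality and a union bound, this estimates every $\langle b_j,1-a_0\rangle$ within $\eta/4$, with probability at least $1-\delta$. Output the center $c_j$ with the smallest estimate. Since $\bE_{\hat p}[(a-a_0)_+]\le\tau/2$, inequality~\eqref{eq.overlap} shows that the chosen index satisfies
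\begin{align*}
\langle b_j,1-a_0\rangle\le\frac{\beta\epsilon}{\beta+\epsilon}+\frac{3\eta}{4}+\frac\tau2.
\end{align*}
Apply~\eqref{eq.linear} with $a_0$, and use $a_0\hat p\le\hat p^*$ and~\eqref{eq.uniform}. The $p^*$-depth of $c_j$ is at least $\Delta_0-3\eta/4-2\tau\ge\Delta_0-\eta$.
\end{proof}

Conversely, an estimator that makes $q$ audits yields a list of size $2^q$, by trying all answers. So above $\epsilon^*_\infty$, Theorem~\ref{thm.poly} shows that bounded error requires $\log_2d-O(1)$ audits.

\section{Open Problem}

For $\TV$ levels strictly between $1/3$ and $1/2$, we do not know the list size needed for dimension-free error. Theorem~\ref{thm.poly} gives a polynomial lower bound whose degree grows like $\log_2(1/(1-2\epsilon))$. Listing a Tukey median of every subset of $O(d)$ samples gives an upper bound of $2^{O(d)}$. Does a list of size $d^{C(\epsilon)}$ suffice for every $\epsilon<1/2$? The exact value of $\epsilon_L^*$ for fixed $L\ge2$ is also open. We make no claim of computational efficiency for the estimators above.

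\end{document}
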